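\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{auxlemma}{Lemma}
\renewcommand{\theauxlemma}{\Alph{auxlemma}}
\newcommand{\eps}{\varepsilon}

\title{Capture and Locking of Coverage Holes\\ in Planar Robot Swarms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study hole closure for $N$ planar agents that sense disks of radius $r$ and must stay more than a hard distance $a$ apart. A hole can disappear by opening to the exterior without ever being covered. We therefore ask for \emph{capture}: every intruder that starts in a hole must be sensed, however fast it moves. For $a\le r/7$, we give a distributed sampled-data controller for labeled, synchronized agents that achieves capture from every collision-free connected configuration at rest. It avoids collisions, preserves connectivity, and leaves no holes after a motion time $O(N^4)$, with a constant depending only on $a$ and $r$. Some size restriction is necessary: at $a=1.7r$, an open set of six-agent configurations admits no collision-free capturing motion. With extra agents, centralized planning, and no connectivity requirement during the motion, we find the exact threshold. An absolute constant number of extra agents suffices for every connected swarm if $a<\sqrt3\,r$, and no number suffices for any swarm with a hole if $a\ge\sqrt3\,r$. Finally, for arbitrarily small values of $a/r$, we exhibit open sets of configurations whose cumulative hole area is infinite under every collision-free motion in which holes do not merge.
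\end{abstract}

\section{Introduction}
\label{sec:intro}

Animals that hunt in groups often surround their prey and then tighten the ring. A robot swarm faces a similar task when its sensing disks enclose an uncovered region, called a \emph{hole}. Breaking the ring removes the hole from the homology of the \v{C}ech complex, but it senses nothing inside. To repair the coverage, the swarm has to shrink the hole while keeping it enclosed. Point robots can do so by contracting toward a common center. Robots with bodies may be jammed: contacts prevent the swarm from contracting, while barely overlapping sensing disks prevent it from expanding.

Earlier repair controllers use simplicial homology \cite{derenick} and weighted combinatorial Laplacians \cite{yadokoro}. Our starting point is the harmonic-covariance controller of Liu and Bhattacharya \cite{liu}, who ask whether closure can be determined from the model and the initial state. Assuming, among other things, that holes shrink or grow continuously and neither split nor merge, they compute lower bounds converging to the cumulative hole area. Whether that area is finite remains open there. Related work on evasion paths \cite{desilva,adamscarlsson,adams} tests whether a \emph{given} sensor motion finds all intruders. Gathering algorithms bring together point robots with limited visibility \cite{pagli} or disk robots with unlimited visibility range \cite{agathangelou}, without requiring holes to remain enclosed. To our knowledge, even the existence of a collision-free motion that sweeps out the holes of an arbitrary connected swarm has not been settled for any $a>0$. We make three contributions:
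\begin{itemize}
\item For hard distance $a\le r/7$, where $r$ is the sensing radius, we design a distributed controller that captures all enclosed intruders and ends without holes, from every safe connected configuration at rest. Its motion time is $O(N^4)$ however close the swarm starts to a collision or a leak. No assumption on the evolution of holes is made (Sections~\ref{sec:controller} and~\ref{sec:analysis}).
\item When planning is centralized and the swarm may disconnect, we prove that a bounded number of helper agents suffices for capture exactly when $a<\sqrt3\,r$ (Section~\ref{sec:helpers}).
\item We give two open families of locked configurations. One, at $a=1.7r$, admits no capture without helpers. The other occurs at arbitrarily small $a/r$ and has infinite cumulative hole area under every controller that respects the no-merging assumption of \cite{liu} (Section~\ref{sec:locks}).
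\end{itemize}

Our method follows the proof of the carpenter's rule theorem by Connelly, Demaine, and Rote \cite{cdr}, which combines tensegrity duality \cite{roth} with Maxwell--Cremona lifting. In our setting that argument leaves an obstruction, a taut convex ring around a compressed core. The new observation is that such a ring can rest only on columns one agent thick, and these columns buckle.

Section~\ref{sec:problem} defines capture, and Section~\ref{sec:controller} presents the controller. Section~\ref{sec:analysis} proves the guarantees, and Section~\ref{sec:locks} gives the locked examples. Appendix~\ref{app:constructions} constructs the motion with helpers, and Appendix~\ref{app:proofs} proves the lemmas.

\section{Problem Formulation and Sensing Model}
\label{sec:problem}

\subsection{Agents and dynamics}

We use the model of \cite{liu}. Agent $i$ has position $q_i\in\mathbb R^2$ and senses the open disk $B(q_i,r)$. Write
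\[
A(q)=\bigcup_i B(q_i,r),\qquad d(q)=\min_{i<j}\|q_i-q_j\|.
\]
A pair at distance less than $2r$ is a \emph{sensing edge}, and its segment lies in $A(q)$. A configuration is \emph{safe} if $d(q)>a$, where $a>0$, and \emph{connected} if $A(q)$ is connected. A \emph{motion} is a continuous path of configurations. The dynamics are
\begin{equation}
\dot q=v,\qquad \dot v=-\nabla U(q)-D(q)v+u,
\label{eq:dynamics}
\end{equation}
where the repulsion $\nabla U$ and the damping $Dv$ are known and couple only agents joined by sensing edges. Unless stated otherwise, constants in $O(\cdot)$ depend only on $a$ and $r$.

\subsection{Holes and capture}

The \emph{holes} are the bounded components of $\mathbb R^2\setminus A(q)$. Let $h(q)$ be their total area divided by $(8Nr)^2$. Then $h<1/16$ \cite{liu}, and the cumulative hole area is
\[
C=\int_0^\infty h(q(t))\,\mathrm dt .
\]
Following \cite{desilva,adamscarlsson}, an \emph{evasion path} for a motion on $[0,T]$ is a continuous map $\xi:[0,T]\to\mathbb R^2$ with $\xi(t)\notin A(q(t))$ for all $t$. The motion is \emph{capturing} if no evasion path starts in a hole of $q(0)$. Holes may split and merge. A hole that appears later and that no such intruder can reach may also open.

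We will repeatedly use homotopy invariance in the following form. If a closed polygon moves continuously inside $A(q(t))$, its winding number about an evasion path is constant. If this number is nonzero, the intruder is in a hole.

\subsection{The Gabriel graph}

A pair $ij$ is \emph{Gabriel} if the closed disk with diameter $q_iq_j$ contains no third agent. Let $G(q)$ be the graph of Gabriel sensing edges, which is familiar from geographic routing \cite{bose}. We need the following standard facts.

\begin{lemma}
\label{lem:gabriel}
Let $q$ be safe and connected.
\begin{enumerate}
\item Each sensing edge is homotopic in $A(q)$, with fixed ends, to a path of edges of $G(q)$, none longer than itself.
\item $G(q)$ is a connected plane graph, and every hole lies in a bounded face.
\item Each agent is farther than $d(q)/\sqrt2$ from every edge of $G(q)$ not incident to it. Angles between incident edges are at least $\gamma=\arcsin\bigl(a/(2\sqrt2\,r)\bigr)$.
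\end{enumerate}
\end{lemma}

\section{Controller Design}
\label{sec:controller}

Assume $a\le r/7$. The controller first spreads the agents until $d(q)\ge r/4$, and then uses this clearance to sweep the holes. Both phases consist of \emph{moves}, in which all agents travel along straight segments with a common time profile.

\subsection{Struts, cables, and knees}

Fix $\eps=10^{-3}$ and a safe connected $q$ with $d=d(q)<r/4$. A \emph{strut} is a pair at distance at most $(1+\eps)d$. Struts belong to $G(q)$, since a non-Gabriel pair has length at least $\sqrt2\,d$. An edge is \emph{long} if its length is at least $(2-\eps)r$.

Form $\Gamma\subseteq G(q)$ from all edges on the outer face, all edges that are not long, and a minimal set of further edges that makes $\Gamma$ connected and spanning. The long edges of $\Gamma$ are the \emph{cables}. Decompose $\Gamma$ into blocks, that is, bridges and maximal 2-connected subgraphs. By construction, every cable is a bridge or lies on the outer cycle of its block.

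A \emph{knee} of a 2-connected block is a vertex that is not on its outer cycle and meets at most two of its struts. Thus a knee meets no cable of that block. Let $E$ consist of all cables and of the struts that meet no knee of their own block.

Let $\hat t_{ij}$ be the unit vector from $q_i$ to $q_j$. For a field $w\in\mathbb R^{2N}$ and $e=ij\in E$, define
\[
s_e(w)=\pm\,\hat t_{ij}^{\top}(w_j-w_i),
\]
with the plus sign for struts and the minus sign for cables. A positive value means that a strut lengthens or a cable shortens. The next lemma is the central step.

\begin{lemma}
\label{lem:field}
There is $\kappa\ge1$, depending only on $r/a$, such that some field $w$ satisfies
\[
\max_i\|w_i\|\le K:=\kappa N^2,\qquad s_e(w)\ge1\quad(e\in E).
\]
\end{lemma}

Fields given separately on the blocks can be \emph{glued}. Order the blocks so that each one after the first meets the earlier ones in one vertex, and add a constant vector to its field to match the value there. This preserves the relative displacement along every edge. If the field on block $B$ is bounded by $K_B$, the glued field is bounded by $2\sum_BK_B$.

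\subsection{The spreading phase}

While $d<r/4$, the agents recompute $\Gamma$ and perform a \emph{round} with step sizes
\begin{equation}
\mu=\frac{\eps d}{48N},\qquad \lambda=\frac{\eps^2d}{10^5K^2}.
\label{eq:steps}
\end{equation}
\begin{enumerate}
\item \emph{Bend the knees.} In each block, color the knees with three colors so that knees joined by a strut differ. For each color in turn, displace every knee of that color by $\mu$, in a direction making an angle of at least $90^\circ$ with each of its struts in the block. Give the other vertices of the block zero displacement, glue, and execute the move.
\item \emph{Expand.} Move by $\lambda w$, where $w$ is computed at the start of the round and satisfies $\|w_i\|\le K$ and $s_e(w)\ge1/2$ on $E$.
\end{enumerate}
The coloring and the directions exist because a knee has at most two struts in its block.

\subsection{The sweeping phase}
\label{sec:sweep}

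Put $\sigma=r/6.9>a$. Once $d(q)\ge r/4$, the agents carry out five steps.
\begin{enumerate}
\item Contract about agent $1$ by the factor $4\sqrt2\,\sigma/r<1$.
\item Round both coordinates of every position down to multiples of $\sigma$, in one move. Call the result $(x_i,y_i)$.
\item Let $k_i$ count the agents above agent $i$ in its column. Lower a parameter $Y$ from $\max_iy_i$ to $\min_iy_i$, keeping agent $i$ at
\begin{equation}
\bigl(x_i,\ \min\{y_i,\,Y-k_i\sigma\}\bigr).
\label{eq:sweep}
\end{equation}
Each decrease of $Y$ by $\sigma$ is one move.
\item Repeat Step 3 from the new positions, with the two coordinates exchanged.
\item Dilate about agent $1$ to grid spacing $1.4r$, and stop.
\end{enumerate}
Steps 3 and 4 are continuous versions of the coordinate compressions used in discrete isoperimetry \cite{bollobas}.

\subsection{Distributed realization}
\label{sec:distributed}

We assume that the agents have distinct labels, a common clock, and a common orientation, and that they know $N$, $a$, and $r$. They measure relative states and exchange messages along sensing edges. Measurements and arithmetic are exact, and communication time is not counted as motion time.

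The Gabriel test is local, because an agent in the diametral disk of a sensing edge is a neighbor of both ends. Flooding supplies $d$, common coordinates, the ranks $k_i$, and the duration of each move. Face traversal \cite{bose} and depth-first search supply $\Gamma$, its blocks and their outer cycles, the coloring, and the gluing constants. To find $w$, the agents apply projected gradient descent to
\[
\Phi(w)=\sum_{e\in E}\bigl(1-s_e(w)\bigr)_+^2,\qquad \|w_i\|\le K.
\]
Each iteration is a one-hop exchange. The minimum is zero by Lemma~\ref{lem:field}, and $\nabla\Phi$ is $O(1)$-Lipschitz because degrees are at most $2\pi/\gamma$. After $k$ iterations from zero, $\Phi=O(NK^2/k)$ \cite[Thm.~3.1]{beck}. Hence $O(N^5)$ iterations give $\Phi\le1/4$ and therefore $s_e\ge1/2$.

A move with largest displacement $\Delta$ has a rest-to-rest profile $q^{\mathrm{ref}}$ of duration $O(1+\Delta)$, with every speed and acceleration at most one. The locally computable input
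\[
u=\ddot q^{\mathrm{ref}}+\nabla U(q)+D(q)v
\]
makes this profile the unique solution of \eqref{eq:dynamics}. Unlike the law of \cite{liu}, this is a sampled-data controller, and its input has no fixed cap because it cancels the repulsion.

\section{Capture and Bounds on Cumulative Hole Area}
\label{sec:analysis}

Two questions remain:
\begin{enumerate}
\item Does the controller achieve capture from every safe connected configuration?
\item What is possible for bodies larger than $r/7$?
\end{enumerate}
Sections~\ref{sec:progress} and~\ref{sec:capture} answer the first question. Section~\ref{sec:helpers} answers the second when helpers are available.

\subsection{Progress of the spreading phase}
\label{sec:progress}

\begin{proposition}
\label{prop:round}
During a round, all distances stay at least $d$ and all edges of $\Gamma$ remain sensing edges. At its end, all distances are at least $d+\lambda/2$.
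\end{proposition}

\begin{proof}
By \eqref{eq:steps}, each agent travels at most $6N\mu+K\lambda\le\eps d/4$. Pairs that are not struts therefore stay farther apart than $(1+\eps/2)d$. Edges of $\Gamma$ that are not cables stay shorter than $2r$.

Bending shortens no strut and leaves the edge vectors of $E$ unchanged. It adds at least $\mu^2$ to the squared length of each strut outside $E$, whose length thus becomes at least $d+\mu^2/(3d)$. The expansion takes away at most $2K\lambda\le\mu^2/(6d)$, and the remaining gain exceeds $\lambda/2$.

Now consider the displacement $tw$ for $0\le t\le\lambda$. Length is convex in $t$, so a strut in $E$ gains at least $t/2$. A cable of length $L\ge r$ has squared length at most $L^2-tL+4K^2t^2$. This is at most $L^2$, since $4K^2\lambda\le r$.
\end{proof}

Each round multiplies $d$ by at least $1+\eps^2/(2\cdot10^5K^2)$. The phase therefore ends after $O(N^4)$ rounds, each of duration $O(1)$, and it preserves safety and connectivity.

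Suppose an evasion path is in a hole at the start of a round. By Lemma~\ref{lem:gabriel}, the outer boundary walk of $G(q)$ winds around it. This walk lies in $\Gamma$, so the intruder is still in a hole at the end of the round.

\subsection{Capture by the sweep}
\label{sec:capture}

\begin{proposition}
\label{prop:sweep}
From a connected configuration with $d(q)\ge r/4$, the sweeping phase is safe, connected, and capturing. It takes time $O(N)$ and ends with no holes and $|A(q)|\ge1.96Nr^2$.
\end{proposition}

\begin{proof}
Fix the graph $G=G(q)$ at the start of the phase. After Step 1, all distances are at least $\sqrt2\,\sigma$ and the edges of $G$ are shorter than $8\sqrt2\,\sigma$. Every pair differs by at least $\sigma$ in some coordinate. Rounding down preserves that inequality and its sign, so Step 2 is safe. Throughout Step 2, the edges of $G$ are shorter than $9\sqrt2\,\sigma<12.8\sigma<2r$.

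In Step 3, formula \eqref{eq:sweep} keeps all distances at least $\sigma$. Draw $G$ on the projected points
\[
p_i=(x_i,\min\{y_i,Y\}).
\]
Projection lengthens no edge. We claim that each $p_i$ is within $\sigma/2$ of an agent. If agent $i$ has not moved, it is at $p_i$. Otherwise it and the agents above it occupy the heights $Y,Y-\sigma,\ldots,Y-k_i\sigma$, and $p_i$ lies on the segment they span. This proves the claim.

Every point of the projected graph is thus at distance less than $6.4\sigma+0.5\sigma=r$ from an agent. The projected graph lies in the covered set, and every agent is on it or is joined to it by a column of spacing $\sigma$. Hence the swarm stays connected.

Suppose an evasion path starts in a hole. The outer boundary walk of $G$ has nonzero winding number about it, and keeps that number through Steps 1 and 2 and through the projection. At the end of Step 3, the projected walk lies in a line and has winding number zero. This contradiction proves capture.

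After Step 3, all columns are contiguous and have their tops on one line. The projected edges and the vertical grid edges form a connected spanning graph with edges shorter than $12.8\sigma$. The argument above therefore shows that Step 4 is safe and connected. Up to a reflection of each axis, the resulting set of grid sites is a down-set of $\mathbb N^2$: with any site, it contains all coordinatewise smaller ones. Step 5 keeps it safe and connected.

If two sites of a down-set differ in both coordinates, a third corner of the rectangle they span is occupied, so they are not Gabriel. The final Gabriel graph thus has only unit grid edges. A ray going right from a point of a bounded face meets one of them, so the grid square containing that point has four occupied corners. This square is covered because $1.4<\sqrt2$. By Lemma~\ref{lem:gabriel}, there are no holes.

The squares of side $1.4r$ centered at the agents are covered and have disjoint interiors, which gives the area bound. The phase consists of $O(N)$ bounded moves and two moves of length $O(N)$.
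\end{proof}

Combining the two phases proves our main result.

\begin{theorem}
\label{thm:main}
Let $a\le r/7$, and let $N$ agents with the capabilities of Section~\ref{sec:distributed} start at rest in any safe connected configuration. Under the controller of Section~\ref{sec:controller}, there is a time $T=O(N^4)$ such that:
\begin{enumerate}
\item the swarm is safe and connected for all $t\ge0$;
\item the motion on $[0,T]$ is capturing;
\item for $t\ge T$, the swarm is at rest, has no holes, and covers area at least $1.96Nr^2$.
\end{enumerate}
In particular, $C\le T/16$. If $d(q(0))\ge r/4$, then $T=O(N)$.
\end{theorem}

The final area is more than $62\%$ of the upper bound $\pi Nr^2$. The linear time bound is optimal at bounded speed, because the center of a regular $N$-gon of side $r$ stays uncovered for time $\Omega(N)$.

\subsection{The sharp threshold with helpers}
\label{sec:helpers}

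A \emph{helper} is an additional agent with the same parameters, parked far from the swarm and from the other helpers. In this subsection, motions are planned centrally and need not stay connected.

\begin{theorem}
\label{thm:helpers}
There is an absolute constant $M$ with the following property. Let $q$ be a safe connected configuration of any size, with at least one hole.
\begin{enumerate}
\item If $a<\sqrt3\,r$, the swarm and $M$ helpers have a safe capturing motion that ends without holes.
\item If $a\ge\sqrt3\,r$, no safe motion with finitely many helpers is capturing.
\end{enumerate}
\end{theorem}

\begin{proof}
Appendix~\ref{app:constructions} constructs the motion in the first part. For the second, fix a safe motion on $[0,T]$ and put
\[
r'=\min_t d(q(t))/\sqrt3>r,\quad \phi_t(x)=\min_i\|x-q_i(t)\|.
\]
A local maximum of $\phi_t$ has at least three nearest agents. Two of them subtend at most $120^\circ$, so the maximum value is at least $r'$. Every component of a superlevel set of $\phi_t$ therefore contains a point where $\phi_t\ge r'$. These components are semialgebraic and hence path connected.

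Start the intruder at such a point in a hole. It waits until its value of $\phi_t$ falls to $(r+r')/2$. It then runs within that superlevel set to another such point, so quickly that no agent moves more than $(r'-r)/4$ meanwhile. Each wait lasts until some agent has moved at least $(r'-r)/4$. By uniform continuity, finitely many runs give an evasion path on $[0,T]$.
\end{proof}

The demo of \cite{liu} has $a/r\approx0.77$. It is covered by Theorem~\ref{thm:helpers}, but not by Theorem~\ref{thm:main}.

\section{Locked Configurations}
\label{sec:locks}

Both examples are wheels, with a hub surrounded by a rim of $n$ agents. Let $\rho_k$ be the spoke lengths and $\alpha_k$ the signed angle from spoke $k$ to spoke $k+1$, so that $\sum_k\alpha_k=360^\circ$. Let $o_k$ be the circumcenter of the triangle between these spokes. Its rim edge has length $L_k$, where
\begin{equation}
L_k^2=(\rho_k-\rho_{k+1})^2+4\rho_k\rho_{k+1}\sin^2(\alpha_k/2).
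\label{eq:rim}
\end{equation}

\subsection{A swarm that needs helpers}

\begin{proposition}
\label{prop:pentagon}
For $a=1.7r$, there is a nonempty open set of safe connected six-agent configurations from which no safe motion is capturing.
\end{proposition}

\begin{proof}
Take a small neighborhood of the regular wheel with $n=5$ and spokes $1.701r$. Its rim edges are shorter than $2r$. As long as a safe motion keeps all $L_k\le2r$, equation \eqref{eq:rim} gives $|\alpha_k|<72.07^\circ$. The angle sum is then preserved, so $\alpha_k>71.7^\circ$, and \eqref{eq:rim} gives $\rho_k<1.72r$. Each triangle is acute, with circumradius at least $0.85r/\cos(\alpha_k/2)>1.04r$.

Consider the ray from $o_k$ through the midpoint of rim edge $k$. It stays in the sector between the two spokes and moves away from the hub. Its distance from the hub thus exceeds $1.04r$, and its distance from the three other rim agents exceeds $1.7r\sin71.7^\circ>r$. Its distance from the ends of the edge is $L_k/2$. In particular, $o_k$ is uncovered, and it starts in a hole.

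If no rim edge ever exceeds $2r$, then $o_1(t)$ is an evasion path. Otherwise, the strict estimates above persist slightly beyond the infimum of the times at which some $L_k>2r$. At some such time, the whole $k$-th ray is farther than $r$ from all agents. An intruder follows $o_k$ until then and runs out along the ray, beyond the bounded region visited by the motion.
\end{proof}

Since $1.7<\sqrt3$, the helpers in Theorem~\ref{thm:helpers} cannot be omitted.

\subsection{Holes that have to merge}

\begin{proposition}
\label{prop:wheel}
Let $n\ge7$ and $a_n=4r\sin(\pi/n)$. For every $a<a_n$ sufficiently close to $a_n$, there is a nonempty open set of safe connected configurations of $n+1$ agents from which every safe motion on $[0,\infty)$ either merges two holes or has $C=\infty$.
\end{proposition}

\begin{proof}
Work modulo rigid motions. Let $q^*$ be the regular wheel with spokes $2r$ and rim edges $a_n<2r$. Choose a small closed neighborhood $\mathcal N$ of $q^*$ on which the following hold. The rim edges are shorter than $2r$. The Voronoi cell of the hub has vertices $o_1,\ldots,o_n$, all farther than $r$ from the hub. Each $L_k$ is strictly increasing in $\rho_k$, $\rho_{k+1}$, and $\alpha_k$.

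By the last property and the angle sum, $q^*$ is the only point of $\mathcal N$ with all $\rho_k\le2r$ and all $L_k\ge a_n$. By compactness, for $a$ near $a_n$, no point of $\partial\mathcal N$ has all $\rho_k\le2r$ and all $L_k\ge a$.

Start near a slightly contracted safe copy of $q^*$. While all spokes are shorter than $2r$, the motion stays in $\mathcal N$. The points $o_k$ then lie in distinct holes whose areas have a uniform positive lower bound. If spoke $k$ reaches length $2r$, the Voronoi edge $o_{k-1}o_k$ becomes uncovered and two holes merge. If this never happens, $C=\infty$.
\end{proof}

From these configurations, every trajectory satisfying the standing assumptions of \cite{liu} has infinite cost, whatever the controller. For $n\ge88$ we have $a_n<r/7$, so Theorem~\ref{thm:main} closes the same holes by letting them merge.

\section{Conclusion and Future Work}

For $a\le r/7$, every safe connected swarm at rest can sweep out its holes under distributed control in polynomial motion time. For $a<\sqrt3\,r$, a bounded number of helpers makes capture possible if the swarm may disconnect, and this threshold is exact. These results concern new motions and do not show that harmonic-covariance feedback itself converges.

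Without helpers, the infimum of the ratios $a/r$ at which some safe connected swarm has no safe capturing motion lies between $1/7$ and $1.7$. We do not know its value. Our constants are large, and we have not simulated the controller. Other open questions are whether linear time suffices for crowded swarms and whether one helper is always enough below the threshold.

\appendices

\section{Constructions}
\label{app:constructions}

We construct the motion of Theorem~\ref{thm:helpers} for $a<\sqrt3\,r$. Constants in this appendix are absolute. A \emph{fence} is a simple polygon of sensing edges that surrounds every undetected intruder that started in a hole. Fix $\ell$ with
\[
\max\{a,1.72r\}<\ell<\sqrt3\,r .
\]
An equilateral triangle of agents with side $\ell$ is safe and entirely covered.

\subsection{Construction of a convex fence}

Let $d_0$ be the initial separation and $L<2r$ the length of the longest initial sensing edge. Let $G_L(q)$ consist of the Gabriel pairs of length at most $L$. For a connected spanning graph $\Gamma$, let $X_\Gamma$ be the set of configurations with $q_1$ fixed, $d(q)\ge d_0$, and all edges of $\Gamma$ at most $L$ long. This set is compact and semialgebraic, so it has finitely many components, each compact and path connected \cite[Ch.~5]{basu}.

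From $q$, allow any motion within $X_{G_L(q)}$, and iterate. By Lemma~\ref{lem:gabriel}, at the end of each such motion, $G_L$ is connected and contains the intruders in its bounded faces. The set reachable in finitely many iterations is a union of components of the finitely many sets $X_\Gamma$, so it is compact. Move to a point of this set at which the increasing list of all pairwise distances is lexicographically least.

We claim that $G_L$ is now 2-connected. Otherwise, an agent $c$ separates the rest into nonempty sets $S,S'$ with no edge between them. Let $m$ be the distance between $S$ and $S'$. There are agents $x\in S$ and $y\in S'$ both closer than $m$ to $c$. Indeed, if $m>L$, take neighbors of $c$. If $m\le L$, take a closest pair: it is not Gabriel, and by minimality the agent in its diametral disk must be $c$.

It follows that $m>d_0$. Rotating $S$ about $c$ until $x$ and $y$ lie on one ray would bring them closer than $m$. Stop this rotation when the distance between $S$ and $S'$ first reaches a fixed value slightly below $m$. The motion stays in $X_{G_L}$ and changes only distances between $S$ and $S'$. It lowers the sorted list, a contradiction.

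The outer cycle of $G_L$ is therefore a fence, and it contains all other agents. We apply the carpenter's rule theorem \cite[Thm.~1]{cdr} in the following form. A simple polygon with finitely many disjoint bars inside it can be made convex by a motion that preserves all side and bar lengths, creates no crossing, and decreases no distance between vertices. Attach a very short bar to each inner agent. The theorem gives a safe motion to a fence that bounds a convex region $Q$ containing the whole swarm.

\subsection{Construction of a ring with a valve}

Call the distance from $Q$ the \emph{level} of a point, and let $\Sigma_s$ be the curve at level $s$. This curve has reach at least $s$, since a disk of radius $s$ rolls freely along both of its sides. By \cite[Thm.~1]{reach}, two of its points whose shorter connecting arc has length $t$ are at distance at least
\begin{equation}
2s\sin\bigl(\min\{t,\pi s\}/(2s)\bigr).
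\label{eq:reach}
\end{equation}

Put $\rho=101\ell$ and $\Sigma=\Sigma_\rho$. Mark \emph{stations} on $\Sigma$ as follows. Five consecutive ones, called the \emph{valve}, have arc spacing $1.74r$. The others divide the remaining arc into the fewest equal parts shorter than $2r$. By \eqref{eq:reach}, stations are more than $\sqrt3\,r$ apart. An arc of length $t$ contains at most $t/(2r)+O(1)$ of them.

The occupied valve can pass one agent outward. Choose coordinates with its end stations at $(\pm x_0,0)$ and the exterior above, so that $3.47r\le x_0\le3.48r$. Successive valve stations differ by more than $\ell$ in abscissa, because the tangent turns by less than $0.05$ radians along the valve. The middle three agents can therefore move safely along straight lines to
\[
(-\ell\cos\vartheta,0),\quad(0,\ell\sin\vartheta),\quad(\ell\cos\vartheta,0)
\]
with $\vartheta=0$. For $|\vartheta|\le30^\circ$, these positions are safe, and the four valve edges have length at most $3.48r-\ell\cos30^\circ<2r$.

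Turn to $\vartheta=30^\circ$ and bring an inner agent up the vertical axis to $(0,-\ell/2)$. It forms two covered equilateral triangles with the middle three, so the fence can be rerouted through it. The agent at $(0,\ell/2)$ then leaves upward. The valve is now in position $\vartheta=-30^\circ$, and it returns to its stations.

\subsection{Transfer of the fence to the ring}

Agents move one at a time. A station is filled from outside along its normal. This is safe, because the moving agent is never closer to a point of level at most $\rho$ than the station is. If $|\Sigma|<20\rho$, then $O(1)$ helpers fill all stations. Assume from now on that $|\Sigma|\ge20\rho$.

Choose outer normal rays $R_0,\ldots,R_{n-1}$ based at fence agents, in cyclic order, that cut $\Sigma$ into arcs of length between $4\rho$ and $7\rho$. This is possible because the normal rays at fence agents miss only segments of $\Sigma$ shorter than $2r$. The base agents are distinct, since the normals at one agent span an arc shorter than $\pi\rho$. Projection onto $Q$ is 1-Lipschitz, so normal rays at distinct agents are more than $a$ apart. Place the valve midway between $R_0$ and $R_1$.

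\emph{Leg} $k$ consists of agents on $R_k$ at levels $\ell,2\ell,\ldots,100\ell$. It is at distance $\ell$ from $Q$ and from $\Sigma$. By convexity, its tip is within $\sqrt{\ell^2+r^2}<2r$ of the station closest to $R_k$ along $\Sigma$. Build leg $0$ by sending agents inward along $R_0$. Then, for $k=1,\ldots,n-1$, do the following.
\begin{enumerate}
\item Build leg $k$. Then fill the vacant stations from the one closest to $R_0$ through the one closest to $R_k$.
\item Replace the fence by the polygon formed by leg $0$, the occupied stations, leg $k$, and the part of $\partial Q$ from $R_k$ onward to $R_0$. This polygon encloses the previous fence.
\item If $k\ge2$, pass the agents of leg $k-1$ out through the valve. If $k\ge3$, do the same for the former fence agents between $R_{k-2}$ and $R_{k-1}$, including the base of $R_{k-1}$. The agents that emerge become helpers.
\end{enumerate}

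In Step 3, an agent follows its normal ray to $\Sigma_{\rho/2}$, follows this curve back to the valve, and then moves outward to it. Leg agents go first, in order of their distance from $\Sigma_{\rho/2}$. Motion along the normal rays is safe by the projection property. The route along $\Sigma_{\rho/2}$ stays at arc distance at least $\rho/2$ from $R_0$ and $R_k$, so \eqref{eq:reach} keeps it more than $0.4\rho$ from the points where they cross this curve. Since level is 1-Lipschitz, the route stays more than $0.2\rho$ from the two legs.

After the last stage, fill the remaining $O(1)$ stations. The complete ring is now a fence.

It remains to count helpers. Let $t_k$ be the length of $\Sigma$ from $R_0$ to $R_k$. Stage $k$ needs three legs and at most $t_k/(2r)+O(1)$ occupied stations. An arc of $\Sigma$ is at most $2\pi\rho$ longer than its projection onto $\partial Q$. The earlier stages have therefore vacated a part of $\partial Q$ of length at least $t_k-O(\rho)$. Its sides were shorter than $2r$, so it supplied at least $t_k/(2r)-O(1)$ agents. The deficit is bounded by an absolute constant $M$.

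\subsection{Collapse of the ring}

Pass the remaining legs out through the valve. Do the same for the agents in $Q$, always choosing a highest one and moving it straight up to $\Sigma_{\rho/2}$. Only the ring remains.

Deform $\Sigma$ into a circle of equal length by Minkowski interpolation of the enclosed regions. The length stays constant and the reach stays at least $\rho$, so by \eqref{eq:reach} the agents can safely keep their arc spacings. Equalize the spacings and contract to a regular polygon of side $\ell$.

For $m\ge4$, a regular $m$-gon can release one agent as follows. Keep the other $m-1$ agents on a shrinking circle with consecutive chords $\ell$, until the remaining gap also has length $\ell$. Keep the chosen agent outside this gap, at distance $\ell$ from its two ends. It lies on the ray from the center that bisects the gap, so those ends are its nearest agents. It finally forms a covered equilateral triangle with them, and can leave radially.

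Repeat until $m=3$. The fence now bounds a covered triangle, so no intruder remains. Parking the other agents far apart leaves no holes. This proves the first part of Theorem~\ref{thm:helpers}.

\section{Proofs}
\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:gabriel}]
Suppose agent $k$ lies in the diametral disk of a sensing edge $ij$. Then $ik$ and $kj$ are strictly shorter than $ij$. The three sensing disks contain the midpoint of $ij$, so they cover the triangle. Replace $ij$ by $ik,kj$. Induction over the finitely many edge lengths proves the first claim, and also connectivity.

If two edges crossed, their endpoints would form a quadrilateral with an angle of at least $90^\circ$, contrary to the Gabriel condition. A hole is compact and has positive distance from the rest of the uncovered set. Hence some loop in $A(q)$ winds around it, as one sees by covering it with small grid squares. The union of two overlapping disks is simply connected, so this loop is homotopic in $A(q)$ to a closed walk of sensing edges, and then to one in $G(q)$. This proves the second claim.

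Suppose an agent is at height $y$ above an edge, and its projection divides the edge into lengths $x\le x'$. The Gabriel condition gives $y^2>xx'\ge x^2$. Also $x^2+y^2\ge d(q)^2$, so $y>d(q)/\sqrt2$. If the projection misses the edge, the distance is at least $d(q)$. Applying this to the far end of the shorter of two incident edges gives the angle bound.
\end{proof}

For the next two lemmas, keep the setting of Section~\ref{sec:controller}, with $d<r/4$. Fix a 2-connected block $B$ with $n$ vertices and outer cycle $P$, and let $E_B$ be the set of its edges in $E$. We identify agents with their positions.

\begin{auxlemma}
\label{lem:cusp}
Suppose both edges of $P$ at $p$ are cables, with interior angle at most $180.1^\circ$. If $pz$ is a strut of $B$ and $z\notin P$, then $z$ is a knee.
\end{auxlemma}

\begin{proof}
Suppose $z$ has two further struts $zy$ and $zy'$. They cross neither cable, so $y$ and $y'$ lie in the interior angle at $p$, within distance $2(1+\eps)d$ of $p$. The Gabriel condition bounds the cosine of the angle between $y-p$ and either cable by
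\[
\frac{2(1+\eps)d}{(2-\eps)r}<0.2504<\cos75.4^\circ .
\]
The same holds for $y'$. Hence $\angle ypy'<180.1^\circ-150.8^\circ=29.3^\circ$.

On the other hand, project $p,y,y'$ radially onto the circle of radius $(1+\eps)d$ about $z$. Each moves at most $\eps d$. The inscribed angle at the image of $p$ has sine at least $(1-2\eps)/(2+2\eps)$, so it exceeds $29.89^\circ$. Undoing the projection turns each side of the angle by at most $\arcsin(2\eps)<0.12^\circ$. Thus $\angle ypy'>29.6^\circ$, a contradiction.
\end{proof}

\begin{auxlemma}
\label{lem:stress}
Assign forces $\tau_e\ge0$ to the cables and $\tau_e\le0$ to the struts of $E_B$, and zero to the other edges of $B$. Put
\[
F_i=\sum_j\tau_{ij}\hat t_{ij},\qquad \eta=\sum_i\|F_i\|.
\]
Then $\sum_e|\tau_e|\le\kappa_0n^2\eta$, where $\kappa_0\ge1$ depends only on $r/a$.
\end{auxlemma}

\begin{proof}
The proof has three steps. We lift the forces to a function, examine it near a heavily loaded vertex of $P$, and then go around $P$. Let $Q$ be the closed region bounded by $P$, and set $\delta=2rn\eta$.

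\emph{Step 1: the lifting.} From each agent $i\notin P$ of $B$ with $F_i\ne0$, draw a \emph{prop}: the segment in direction $F_i$ up to its first meeting with $P$, carrying force $-\|F_i\|$. Subdivide at all intersections and add forces on overlaps. Every vertex in the interior of $Q$ is now in equilibrium. The net forces at the vertices on $P$ have total norm at most $\eta$. All cables of $B$ lie on $P$, so every interior segment has nonpositive force.

Assign affine functions to the cells by Maxwell's rule. On crossing a segment with force $\tau$ in the direction of its unit normal $\nu$, add $\tau\,\nu^\top(x-x_0)$, where $x_0$ lies on the segment. Around a vertex $x_0$ with net force $F$, these terms sum to $(F^\perp)^\top(x-x_0)$, where $F^\perp$ is $F$ turned by a right angle. The sum vanishes at interior vertices. Since $Q$ is simply connected, the rule defines a continuous piecewise affine function $f$ on $Q$.

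Crossing a boundary segment $e$ outward gives an affine function $f_e$ that agrees with $f$ on $e$. Consecutive functions $f_e$ differ by $\pm(F^\perp)^\top(x-x_0)$ at their common vertex. Normalize one of them to zero. As $Q$ has diameter at most $2rn$, every $f_e$ then satisfies $|f_e|\le\delta$ on $Q$. The interior forces are nonpositive, so $f$ is concave along every chord of $Q$. Consequently,
\begin{equation}
|f|\le\delta\ \text{ on }P,\qquad f\ge-\delta\ \text{ on }Q.
\label{eq:lift}
\end{equation}

\emph{Step 2: one boundary agent.} Fix an agent $p\in P$. Let its edges in $B$ have directions $0=\theta_0<\dots<\theta_m=\Theta$ across the interior angle, and forces $\tau_0,\ldots,\tau_m$. Then $\tau_k\le0$ for $0<k<m$. Define
\[
S_p=\max_k|\tau_k|,\qquad g(\theta)=\sum_{\theta_k<\theta}\tau_k\sin(\theta-\theta_k).
\]
Let $x$ have polar coordinates $(s,\theta)$ about $p$, with $0\le\theta\le\Theta$. If $s\le d/2$, or if $x$ lies on a strut of $B$ at $p$, then
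\begin{equation}
|f(x)-s\,g(\theta)|\le2\delta .
\label{eq:local}
\end{equation}
To see this, enter $Q$ across the edge at angle $0$ and follow a circular arc of radius at most $d/2$ about $p$. In the second case, continue alongside the strut. By Lemma~\ref{lem:gabriel}, the only edges of $B$ crossed are those at $p$, and they contribute $s\,g(\theta)$. The initial function $f_e$ contributes at most $\delta$. Each prop is crossed at most three times, within distance $2d$ of $x$, so the props contribute at most $6d\eta\le\delta$. This proves \eqref{eq:local}. With \eqref{eq:lift}, it gives $g\ge-6\delta/d$ on $[0,\Theta]$.

We claim that there is $\kappa_1>0$, depending only on $\gamma$, such that $S_p>\kappa_1\delta/d$ implies
\begin{equation}
\begin{gathered}
\tau_0>0,\qquad\tau_m>0,\qquad\Theta\le180.1^\circ,\\
g(\theta_k)>3\delta/d\quad(0<k<m).
\end{gathered}
\label{eq:heavy}
\end{equation}
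Otherwise, take counterexamples with $\delta/(dS_p)\to0$ and divide their forces by $S_p$. The directions are separated by $\gamma$, so a subsequence has constant $m$ and converges to data with distinct directions. In the limit, the forces are not all zero and $g\ge0$. They are also in equilibrium, because $\|F_p\|\le\eta\le\delta/d$.

By equilibrium, the first nonzero limiting force has index less than $m$. It is positive because $g\ge0$, so it is $\tau_0$. Equilibrium also gives $g(\theta)=\sum_{\theta_k>\theta}\tau_k\sin(\theta_k-\theta)$, and hence $\tau_m>0$ by symmetry. If $\Theta>\pi$, then $g(\pi)\ge0$ forces $\tau_k=0$ whenever $0<\theta_k<\pi$, and $g$ is negative just beyond $\pi$. Thus $\Theta\le\pi$. The function $s\,g(\theta)$ is now concave, nonnegative, and not identically zero on a convex sector, so it is positive in the interior. These conclusions give \eqref{eq:heavy} for all late terms of the subsequence, which proves the claim.

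Under \eqref{eq:heavy}, both edges of $P$ at $p$ are cables. For any strut $pz$ of $B$, inequality \eqref{eq:local} gives $f(z)>\delta$, so $z\notin P$ by \eqref{eq:lift}. Lemma~\ref{lem:cusp} shows that $z$ is a knee, and therefore $\tau_{pz}=0$. We conclude that \emph{if $S_p>\kappa_1\delta/d$, only the two edges of $P$ carry force at $p$}.

\emph{Step 3: going around $P$.} Orient $P$, and let $\hat t_e$ be the direction of its edge $e$. Suppose a cable $e_0$ has $\tau_{e_0}>\kappa_1\delta/d+\eta$. By Step 2, the vector $\tau_e\hat t_e$ changes by exactly $F_p$ at the next agent $p$. By induction around $P$, all these vectors stay within $\eta$ of $\tau_{e_0}\hat t_{e_0}$, and Step 2 applies at every agent. Every edge of $P$ then has a positive component along $\hat t_{e_0}$. This is impossible for a closed polygon.

Each of the at most $n$ cables therefore has force at most $\kappa_1\delta/d+\eta$. Finally, for any agent $p$ of $B$,
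\[
\sum_{ij\in E_B}\tau_{ij}\|q_i-q_j\|=-\sum_iF_i^\top(q_i-p).
\]
It follows that
\[
d\sum_{\text{struts}}|\tau_e|\le2r\sum_{\text{cables}}\tau_e+\delta .
\]
Since $d>a$ and $\delta=2rn\eta$, the stated bound follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:field}]
Consider a 2-connected block with $E_B\ne\emptyset$. For forces signed as in Lemma~\ref{lem:stress},
\[
\sum_e|\tau_e|\,s_e(w)=\sum_iF_i^\top w_i .
\]
Put $K_B=\kappa_0n^2$. The minimax theorem and Lemma~\ref{lem:stress} give
\[
\max_{\|w_i\|\le K_B}\ \min_{e\in E_B}s_e(w)
=K_B\min_{\sum_e|\tau_e|=1}\ \sum_i\|F_i\|\ge1 .
\]
On a bridge, a field of norm at most one suffices, and on a block with no edge in $E$ we take zero. The block sizes $n_B$ satisfy $\sum_B(n_B-1)=N-1$, so $\sum_Bn_B^2\le4N^2$. Gluing the block fields proves the lemma with $\kappa=8\kappa_0$.
\end{proof}

\end{document}
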